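# Restricted Domains Are Optimal for Differentially Private Top-k Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Restricted domain mechanisms select $k$ out of $d$ elements privately on top of an unmodified database. They query only the top-$\bar k$ elements, and may refuse to answer when more than $\bar k$ elements are nearly tied. We ask whether some other query would do better, and prove three main results. First, no deterministic function of the scores does substantially better. Any such summary that supports $(\varepsilon,\delta)$-private selection among $\bar k$ contenders needs about $\bar k\log(d/\bar k)+\bar k\log(\sqrt k/\varepsilon)$ bits, *however large an error is tolerated*. A top-$\bar k$ list matches this bound. In particular, a mechanism that always answers needs $\Omega(d)$ bits, whereas $\log d$ suffice without privacy. Second, for top-1 selection at the accuracy that restricted domains achieve, the list is optimal up to a constant even among summaries of the raw records. Third, restricted domains are universal. For *any* task, a $B$-bit summary from which a private mechanism always answers correctly can be replaced by the top $B+1$ candidates of a sensitivity-1 score, at a bounded cost in privacy. This determines the optimal summary size up to an additive constant that depends only on the task.

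## KEYWORDS

Differential privacy, top-k, restricted domain, lower bounds, fixed points

## 1 INTRODUCTION

Differential Privacy (DP) [14] is often deployed as a layer over an existing database. The database answers an ordinary deterministic query, and a separate component randomizes the answer. For top-$k$ selection, Durfee and Rogers [12] proposed that this query return the $\bar k$ highest-scoring elements, called the *restricted domain*. Carvalho and Wang [6] proposed a framework for running arbitrary selection mechanisms on this list. One of their motivations is least privilege: the layer should receive as little sensitive data as possible.

These mechanisms share a weakness. If the $k$-th score is close to the $(\bar k+1)$-th, they may return fewer than $k$ elements, or none. Yet such datasets have many good answers, and without privacy the database could just name one.

It is natural to blame the query. The database could break ties by a carefully designed rule, or return a sketch of the contenders, perhaps at some cost in accuracy. In this work we allow it to compute *any* deterministic summary, with unlimited time, and we determine how many bits the layer must receive.

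Our contributions are as follows:

- **Lower bound** (Section 4): We bound the size of every summary of the scores. The bound allows arbitrary additive error, constant failure probability and constant $\varepsilon$.
- **Matching construction** (Section 5): A top-$\bar k$ list with clipped scores attains the leading terms of this bound.
- **Summaries of raw records** (Section 6): We prove a lower bound for summaries that depend on which user holds which element. For $k=1$ it is tight up to a constant.
- **Arbitrary tasks** (Section 7): We convert any layer that always answers correctly into a restricted domain mechanism, and characterize the optimal summary size.
- **Applications and limits** (Section 8): We derive an exponential gap between private and non-private summaries. We also show that the hypotheses of the lower bounds cannot simply be dropped.

Determinism is part of the model. A database that draws secret noise can run the whole mechanism itself, which is the modification that the layered design avoids.

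## 2 RELATED WORK

The Large Margin Mechanism [9], LimitDomain [12], Top-Stable [7], StableTopK [24], the stable selection of [10] and the framework of [6] all exploit a gap below the highest scores. Lebeda and Tětek [18] privatize another deterministic summary, the Misra–Gries sketch. These works analyze particular summaries. We know of no published lower bound for private selection that covers all deterministic summaries.

The closest lower bounds are due to Wu and Wirth [23]. They count sorted and random accesses to the scores, and show that either kind alone requires $\Omega(d)$ accesses. Asi et al. [1] study selection through fixed private interfaces, such as the sparse vector technique. Both works fix the form of the query. Our lower bounds hold even if every bit of the answer depends on all the scores.

Bafna and Ullman [4] and Steinke and Ullman [22] bound the number of users needed for private top-$k$ selection. Their bounds place no restriction on a mechanism once the tolerated error is large, whereas our main bound does not depend on the error.

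We adapt several known techniques. Fixed-point and covering theorems give lower bounds for replicability [8, 11] and for the randomness used by private algorithms [5]; see also [17]. Volume arguments for privacy go back to [16]. Section 6 combines a fixed point with concentration, as in the theory of Lipschitz games [3]. Section 7 uses the region growing of Awerbuch and Peleg [2].

## 3 PRELIMINARIES

A dataset $D$ is a finite multiset of user records, each a subset of $[d]$. Two datasets are *neighbors* if one is obtained by adding a record to the other. The score $f(i,D)$ is the number of records containing $i$. We write $f_j(D)$ for the $j$-th largest score, with $f_{d+1}=0$. As in the main setting of [6, 12], a user may hold any number of elements.

Throughout, $0<\varepsilon\le1$, $0\le\delta<1$, $2k\le\bar k\le d$, and $\alpha\ge0$ is an integer. We write $\log$ for $\log_2$.

**Definition 3.1 (DP [14]).** *For distributions $P,Q$, write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-DP if its output distributions on any two neighbors are related in this way.*

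**Definition 3.2 (Layer).** *A $B$-bit layer consists of a deterministic summary $s(D)\in\{0,1\}^B$ and a randomized algorithm $\mathcal M$. It is $(\varepsilon,\delta)$-DP if $D\mapsto\mathcal M(s(D))$ is. It is **score-based** if $s(D)$ depends only on the vector $f(\cdot,D)$.*

For top-$k$ selection, the output is a set $O$ of at most $k$ elements. Our lower bounds also cover ordered outputs, since the order can be discarded.

**Definition 3.3 (Accuracy).** *A set $O$ is $\alpha$-accurate if $|O|=k$ and $f(i,D)\ge f(j,D)-\alpha$ for all $i\in O$ and $j\notin O$. A dataset is **separated** if $f_k(D)-f_{\bar k+1}(D)>\alpha$. A layer is $(\bar k,\alpha,\beta)$-accurate if, on every separated dataset, it returns an $\alpha$-accurate set with probability at least $1-\beta$.*

We use three elementary facts.

**(F1)** Suppose $P\approx_{\varepsilon,\delta}Q$, and $P',Q'$ are within total variation distance $\gamma$ of $P,Q$ respectively. Then $P'\approx_{\varepsilon,\delta+(1+e^\varepsilon)\gamma}Q'$.

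**(F2)** For an $(\varepsilon,\delta)$-DP layer with $\delta>0$, define the *level* of an event $E$ at a summary value $c$ by
$$\ell_E(c)=\frac1\varepsilon\ln\Big(1+\frac{e^\varepsilon-1}{\delta}\Pr[\mathcal M(c)\in E]\Big).$$
The level is zero exactly when $E$ has probability zero. It changes by at most 1 between neighbors, because DP implies that the argument of the logarithm changes by a factor of at most $e^\varepsilon$.

**(F3)** The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$.

We also use Brouwer's fixed-point theorem and the KKM lemma. The latter concerns closed subsets $C_i$ of the probability simplex, one for each coordinate. If every point $z$ lies in some $C_i$ with $z_i>0$, then all the $C_i$ have a common point.

## 4 THEORETICAL RESULTS

### 4.1 Main Theorem

**Theorem 1 (Main Lower Bound).** *Let $\delta\le\varepsilon/\sqrt k$ and $\beta+2\delta<1/4$, and put $m=\lceil(1-2\beta-4\delta)\bar k\rceil$. For every $\alpha$, any score-based, $(\varepsilon,\delta)$-DP, $(\bar k,\alpha,\beta)$-accurate $B$-bit layer satisfies*
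$$B\ \ge\ m\log\frac d{\bar k}+(m-1)\log\frac{\sqrt k}{\varepsilon}-18m .$$

The first term is the cost of naming almost all $\bar k$ contenders, although only $k$ are returned. The second is the cost of one number for each contender. We have not optimized the constant 18.

It is not enough to examine datasets with $\bar k$ tied elements. On those, the database could name the first $k$ of them, and this answer would stay accurate on all nearby datasets. The proof shows that every such rule only moves the tie to another dataset.

### 4.2 Proof of Theorem 1

Put $a=k/\bar k\le1/2$ and $\eta=\varepsilon/\sqrt k$. Note that $\bar k/2<m\le\bar k$. For a distribution $Q$ on outputs, let $q_i(Q)=\Pr_{O\sim Q}[i\in O]$.

Lemma 1 shows that an accurate layer can be driven to have almost any prescribed inclusion probabilities.

**Lemma 1.** *Let $S\subseteq[d]$ have size $\bar k$, and let $p\in[0,a/4]^S$. There are a summary value $c$, a distribution $Q\approx_{\varepsilon,\delta}\mathcal M(c)$ and a number $t\in[a/2,a]$ such that $q_i(Q)=t+p_i$ for all but at most $2\beta\bar k$ elements $i\in S$.*

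*Proof.* Let $n=2\alpha+2$. For $x\in\{0,\dots,n\}^S$, give each $i\in S$ the score $\alpha+1+x_i$, and give all other elements score 0. Datasets with these scores are separated. Since the layer is score-based, they share one output distribution $Q_x$.

For real $x\in[0,n]^S$, define
$$Q_x=\mathbb E_U\,Q_{\lfloor x+U\mathbf 1\rfloor},$$
where the scalar $U$ is uniform on $[0,1)$. This distribution is continuous in $x$. Each vector $\lfloor x+U\mathbf1\rfloor-\lfloor x\rfloor$ has entries in $\{0,1\}$, so it can be supplied by one added user. Hence $Q_x\approx_{\varepsilon,\delta}Q_{\lfloor x\rfloor}$.

Write $q_i(x)=q_i(Q_x)$, and let $x_{(k)}$ be the $k$-th largest coordinate of $x$. The rounding is monotone and fixes integers, so accuracy gives two properties.

(i) If $x_{(k)}\ge\alpha+1$, then with probability at least $1-\beta$ the output consists of $k$ elements of $\{i\in S:x_i>0\}$. Indeed, a $k$-set containing any other element omits one whose score is higher by at least $\alpha+1$.

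(ii) If $x_{(k)}\le\alpha+1$ and $x_i=n$, then $q_i(x)\ge1-\beta$. Indeed, every $k$-set has a member whose score is at least $\alpha+1$ below that of $i$.

Consider the map of $[0,n]^S\times[a/2,5a/4]$ to itself given by
$$x_i\mapsto x_i+t+p_i-q_i(x),\qquad t\mapsto t+\alpha+1-x_{(k)},$$
with each coordinate clipped to its interval. By Brouwer's theorem it has a fixed point $(x,t)$. At this point,
$$x_i>0\ \Rightarrow\ q_i(x)\le t+p_i,\qquad x_i<n\ \Rightarrow\ q_i(x)\ge t+p_i.\tag{1}$$

Suppose $x_{(k)}>\alpha+1$. Then $t=a/2$, so (i) and (1) give $(1-\beta)k\le\bar k(a/2+a/4)=3k/4$. This contradicts $\beta<1/4$. Thus $x_{(k)}\le\alpha+1$.

If some $x_i=n$, then (ii) and (1) give $1-\beta\le3a/2\le3/4$, again a contradiction. So $q_i(x)\ge t+p_i$ for all $i\in S$, and summing gives $t\le a$. In particular $t\ne5a/4$, which forces $x_{(k)}=\alpha+1$.

Let $Z=\{i\in S:x_i=0\}$. By (i),
$$|Z|\,a/2\le\sum_{i\in Z}q_i(x)\le\beta k,$$
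so $|Z|\le2\beta\bar k$. For $i\in S\setminus Z$, both inequalities in (1) hold. Take $Q=Q_x$, and let $c$ be the summary at $\lfloor x\rfloor$. □

Lemma 2 shows that a single summary value accounts for few choices of $(S,p)$.

**Lemma 2.** *Let $P$ be a distribution on sets of at most $k$ elements, and let $H(P)=\{i:q_i(P)\ge a/11\}$.*

*(a) We have $|H(P)|\le11\bar k$. If $Q\approx_{\varepsilon,\delta}P$, at most $4\delta\bar k$ elements outside $H(P)$ satisfy $q_i(Q)\ge a/2$.*

*(b) Fix a set $I$ of $m$ elements, and draw $p$ uniformly from $[0,a/4]^I$. With probability at most $2^{11m+1}\eta^{m-1}$, there exist $Q\approx_{\varepsilon,\delta}P$ and $t\in[a/2,a]$ with $q_i(Q)=t+p_i$ for all $i\in I$.*

*Proof.* (a) The size bound follows from $\sum_iq_i(P)\le k$. Moreover,
$$\sum_i\big(q_i(Q)-e^\varepsilon q_i(P)\big)_+\le k\sum_O\big(Q(O)-e^\varepsilon P(O)\big)_+\le\delta k.$$
Each element in question contributes more than $a/2-ea/11>a/4$ to the left side.

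(b) Clipping $Q(O)$ to $[e^{-\varepsilon}P(O),e^\varepsilon P(O)]$ gives a decomposition
$$Q(O)=(1+\varphi(O))P(O)+r(O),\qquad|\varphi|\le2\varepsilon,\qquad\sum_O|r(O)|\le2\delta.$$
Restrict all vectors to $I$, and put $\xi=2\varepsilon\sqrt k/m$. Then
$$p=q(P)-t\mathbf1+v+u,\qquad v=\mathbb E_P[\varphi(O)\mathbf1_O],\qquad\|u\|_1\le2\delta k\le m\xi.$$

Round $u$ toward zero to a point $u'\in\xi\mathbb Z^I$. There are at most $2^m\binom{2m}m\le8^m$ possible results. Round $t$ down to $t'\in a/2+\xi\mathbb Z$, with at most $1+a/(2\xi)$ possible results. Now
$$p=q(P)-t'\mathbf1+u'+(v+w),\qquad\|w\|_2\le2\xi\sqrt m.$$

Let $\Sigma=\mathbb E_P[\mathbf1_O\mathbf1_O^{\top}]$, which has trace at most $k$. By Cauchy–Schwarz, for every $\theta\in\mathbb R^I$,
$$\langle\theta,v+w\rangle^2\le\theta^\top\Gamma\theta,\qquad\text{where }\Gamma=8\varepsilon^2\Sigma+8\xi^2m\,\mathrm{Id}.$$
So $v+w$ lies in the image of the unit ball under $\Gamma^{1/2}$. This ellipsoid does not depend on $Q$. By the AM–GM inequality,
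$$(\det\Gamma)^{1/m}\le\operatorname{tr}\Gamma/m\le10\xi^2m.$$
By (F3), the ellipsoid has volume at most $(20\pi e\,\xi^2)^{m/2}\le(14\xi)^m$.

Since $2\eta\le\xi/a\le4\eta$ and $\eta\le1$, the required probability is at most
$$\Big(1+\frac a{2\xi}\Big)\Big(\frac{8\cdot14\,\xi}{a/4}\Big)^m\le\frac2\eta(1792\,\eta)^m\le2^{11m+1}\eta^{m-1}.\qquad\square$$

We now combine the two lemmas.

*Proof of Theorem 1.* Independently draw a uniform $\bar k$-subset $S$ of $[d]$ and a uniform $p\in[0,a/4]^d$. By Lemmas 1 and 2(a), there are always a summary value $c$ and an $m$-subset $I\subseteq H(\mathcal M(c))$ such that $I\subseteq S$ and the event of Lemma 2(b) holds for $P=\mathcal M(c)$.

Each $c$ has at most $\binom{22m}{m}\le2^{6m}$ possible sets $I$. For a fixed $I$, we have $\Pr[I\subseteq S]\le(\bar k/d)^m$. A union bound gives
$$1\le2^B\cdot2^{6m}\cdot(\bar k/d)^m\cdot2^{11m+1}\eta^{m-1}.$$
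Taking logarithms proves the theorem. □

The proof needs only datasets with at most $3\alpha+4$ users.

## 5 MATCHING CONSTRUCTION

### 5.1 The Clipped List

Algorithm 1 combines Gumbel selection on a restricted domain [12] with a private gap test [7, 13, 24]. These ingredients are known. Our purpose is to count the bits that they need.

On a fixed domain, adding Gumbel noise of scale $\sigma$ and taking the top $k$ is equivalent to $k$ rounds of the exponential mechanism, each $(1/\sigma)$-DP for counts [12]. By basic and advanced composition [15], this is $(\varepsilon/2,\delta/3)$-DP for some $\sigma=O(\min\{k,\sqrt{k\ln(3/\delta)}\}/\varepsilon)$. Set
$$L=\lceil\sigma\ln(36\bar k/\delta)\rceil,\qquad b=\lceil(2/\varepsilon)\ln(9/\delta)\rceil,\qquad\alpha_0=2L+2b+1.$$

> **Algorithm 1** Top-$k$ selection from a clipped list.
>
> **DATABASE:**
> 1. Send the set of top-$\bar k$ elements, breaking ties by index.
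> 2. For each of them, send $g_i=f(i,D)-f_k(D)$ clipped to $[-\alpha_0-1,\alpha_0+1]$.
> 3. Send $G=\min\{f_k(D)-f_{\bar k+1}(D),\ \alpha_0+1\}$.
>
> **LAYER:**
>
> 4. Draw $\nu\sim\mathrm{Lap}(2/\varepsilon)$ and clip it to $[-b,b]$. If $G+\nu\le2L+b+1$, return $\emptyset$.
> 5. Add to each $g_i$ independent $\mathrm{Gumbel}(\sigma)$ noise clipped to $[-L,L]$.
> 6. Return the $k$ elements with the largest noisy values, breaking ties by index.

**Theorem 2 (Upper Bound).** *For $\delta>0$, Algorithm 1 is score-based, $(\varepsilon,\delta)$-DP, and $(\bar k,\alpha,0)$-accurate for every $\alpha\ge\alpha_0$. Its summary has size*
$$B\le\bar k\log\frac d{\bar k}+(\bar k+1)\log\frac{\sqrt k}\varepsilon+O\Big(\bar k\log\log\frac{2\bar k}\delta\Big).$$

Thus, when $\beta+\delta\to0$ and $\bar k\to\infty$, the bounds of Theorems 1 and 2 have ratio tending to one, provided that $\log(d\sqrt k/(\bar k\varepsilon))$ dominates $\log\log(\bar k/\delta)$.

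### 5.2 Proof of Theorem 2

The summary takes at most $\binom d{\bar k}(2\alpha_0+3)^{\bar k+1}$ values, and $\alpha_0=O(\sqrt k\,\ln^{3/2}(2\bar k/\delta)/\varepsilon)$. This gives the bound on $B$.

With noise in $[-L,L]$, an element whose score exceeds $f_k+2L$ is always selected. One whose score is below $f_k-2L$ is never selected. So the clipping in line 2 does not change the output. Moreover, if $f_k-f_{\bar k+1}>2L$, lines 5–6 give the same result on every domain containing the top-$\bar k$. Taking this domain to be $[d]$ shows that the result is $2L$-accurate. Separated datasets always pass line 4, which proves accuracy.

For privacy, fix neighbors $D,D'$. Their values of $G$ differ by at most 1. Clipping changes $\nu$ with probability at most $\delta/9$, so the test is $(\varepsilon/2,\delta/3)$-DP by (F1).

If neither dataset can pass the test, both outputs are $\emptyset$. Otherwise one gap exceeds $2L+1$, so both exceed $2L$. We may then run lines 5–6 for both datasets on the union of their lists, using the true scores. This is a common domain of at most $2\bar k$ elements. Some Gumbel variable is clipped with probability at most $4\bar ke^{-L/\sigma}\le\delta/9$. By (F1), the two selections are related by $\approx_{\varepsilon/2,\,2\delta/3}$. Composing with the test completes the proof. □

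## 6 SUMMARIES OF RAW RECORDS

### 6.1 Lower Bound

A summary that reads the records may treat two datasets with equal scores differently, so Lemma 1 no longer applies. The next theorem covers such summaries when $\beta=0$. It also shows that a $\log\log(1/\delta)$ term is necessary in Theorem 2.

**Theorem 3 (Arbitrary Summaries).** *Consider any $(\varepsilon,\delta)$-DP, $(\bar k,\alpha,0)$-accurate $B$-bit layer with $\delta>0$. Put $v=1$ if it is score-based, and $v=\alpha+1$ otherwise. Let*
$$h=\frac1\varepsilon\ln\Big(1+\frac\varepsilon{\delta\bar k}\Big),\qquad m=\Big\lceil\Big(1-\frac{16v}{h^2}\Big)(\bar k-k+1)\Big\rceil.$$
*If $h^2\ge32v\ln(2\bar k)$, then*
$$B\ge m\log\frac d{\bar k}+(m-1)\max\Big\{0,\ \log\frac h{48\sqrt v}\Big\}.$$

**Corollary 1.** *Let $\varepsilon$ be at most a sufficiently small absolute constant, and let $0<\delta\le(\varepsilon/\bar k)^2$. For every $\alpha\ge\alpha_0$, the smallest score-based, $(\varepsilon,\delta)$-DP, $(\bar k,\alpha,0)$-accurate layer has*
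$$B=\Theta\Big(\bar k\log\frac d{\bar k}+\bar k\log\frac{k\ln(1/\delta)}\varepsilon\Big).$$
*For $k=1$ and $\alpha=\alpha_0$, the same holds among all layers.*

*Proof.* Here $h=\Theta(\ln(1/\delta)/\varepsilon)$ and $h\ge\ln(\bar k/\varepsilon)/\varepsilon$. In the first case $v=1$, and in the second $v=O(h)$. So Theorem 3 applies for small $\varepsilon$, and gives $B=\Omega(\bar k\log(d/\bar k)+\bar k\log h)$. In particular $B=\Omega(\bar k)$.

For score-based layers, Theorem 1 also gives $B+18\bar k\ge\frac12(\bar k-1)\log k$, so $B=\Omega(\bar k\log k)$. Theorem 2 supplies the upper bound. □

### 6.2 Proof of Theorem 3

Fix a set $F$ of $k-1$ elements. Put $r=\bar k-k+1$ and $n=\alpha+1$. The hypothesis on $h$ gives $m>r/2$. Let $\ell_i$ be the level (F2) of the event that $i$ is output.

**A family of datasets.** Take $S\subseteq[d]\setminus F$ of size $r$, and $y\in[0,1]^S$ with $\max_iy_i=1$. Define a random dataset as follows.

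- For a general layer, take $n$ independent users. Each holds $F$, and holds each $i\in S$ independently with probability $y_i$.
- For a score-based layer, take scores $n$ on $F$, $\lfloor ny_i+U\rfloor$ on $S$, and 0 elsewhere. Here $U$ is a single uniform variable on $[0,1)$.

Every such dataset is separated and has at least $k$ elements of score $n$. So the output has $k$ elements, all of positive score, and at least one lies in $S$. Consequently $\ell_i=0$ whenever $i$ has score zero. Also, some $i\in S$ is output with probability at least $1/\bar k$, so $\max_{i\in S}\ell_i\ge h$.

Let $\mu_i(y)=\mathbb E\ell_i$, which is continuous in $y$. For all real $\theta$,
$$\mathbb E\,e^{\theta(\ell_i-\mu_i)}\le e^{\theta^2v/2}.\tag{2}$$
In the general case, replacing one user changes $\ell_i$ by at most 2, and (2) is the bounded differences inequality [19]. In the score-based case, $\ell_i$ stays within 1 of its value at $U=0$, and (2) is Hoeffding's lemma.

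Inequality (2) gives $\operatorname{Var}\ell_i\le v$. It also gives
$$\max_{i\in S}\mu_i\ge\mathbb E\max_{i\in S}\ell_i-\sqrt{2v\ln r}\ge h/2.$$

**Prescribing the levels.** Fix $p\in[0,h/4]^S$, and let $C_i$ be the closed set of $y$ at which $i$ maximizes $\mu_i+p_i$. A maximizer has $\mu_i\ge h/4$, and hence $y_i>0$. Identify the range of $y$ with the probability simplex by normalization. The KKM lemma gives a point $y$ and a number $t\ge h/2$ such that
$$\mu_i(y)=t-p_i\ge h/4\quad\text{for all }i\in S.$$

Some dataset in the support at this $y$ has a summary $c$ with
$$\sum_{i\in S}\big(\ell_i(c)-t+p_i\big)^2\le rv.\tag{3}$$
At most $16rv/h^2$ elements of $S$ can then have $\ell_i(c)=0$. So $\{i\notin F:\ell_i(c)>0\}$ is a subset of $S$ with at least $m$ elements. Let $I_c$ consist of its first $m$ elements. This set is determined by $c$.

**Counting.** Draw $S$ and $p\in[0,h/4]^d$ uniformly and independently. For a fixed $c$,
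$$\Pr[I_c\subseteq S]\le\Big(\frac r{d-k+1}\Big)^m\le\Big(\frac{\bar k}d\Big)^m.$$

By (3), the restriction of $p$ to $I_c$ must lie within distance $\sqrt{2mv}$ of a line determined by $c$ and parallel to $\mathbf1$. The cube has length $(h/4)\sqrt m$ in that direction. Note that $m\ge2$, since $r\ge2$. By (F3), this event has probability at most
$$\sqrt m\,\Big(\frac{4\sqrt{8\pi ev}}h\Big)^{m-1}\le\Big(\frac{48\sqrt v}h\Big)^{m-1},$$
and of course at most 1. For every $(S,p)$, some $c$ satisfies both conditions. A union bound over the $2^B$ values proves the theorem. □

## 7 ARBITRARY TASKS

### 7.1 Universality of Restricted Domains

We now allow any collection of datasets with a symmetric neighbor relation. A *task* $V$ assigns to each dataset a set $V(D)\subseteq Y$ of valid outputs, where $Y$ is countable and $|Y|\ge2$. A layer *solves* $V$ if its output is always valid.

**Definition 7.1 (Scoring).** *Let $K,R\ge1$ be integers. A $(K,R)$-scoring for $V$ is a function $g(y,D)\in\{0,\dots,R\}$ that changes by at most 1 between neighbors and satisfies the following on every dataset: some output has score $R$, at most $K$ outputs have positive score, and all of these are valid.*

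A scoring guarantees a margin $R$ between the best score and every score outside the top $K$. It therefore gives a restricted domain mechanism that always answers.

**Lemma 3.** *If $V$ has a $(K,R)$-scoring with $R\ge(2/\varepsilon)\ln(4K/\delta)$, then an $(\varepsilon,\delta)$-DP layer solves $V$ from the top-$K$ list. For finite $Y$ it uses at most $\lceil K\log|Y|+(K-1)\log(R+1)\rceil$ bits.*

*Proof.* Sample among the outputs of positive score, with weights $e^{\varepsilon g(y,D)/2}$. For two neighbors, compare this with the $\varepsilon$-DP exponential mechanism [20] on the union of their lists. The total variation distance is at most $Ke^{-\varepsilon R/2}\le\delta/4$, so (F1) gives privacy. To encode the list, put an output of score $R$ first and omit its score. □

The converse holds whatever the summary and the layer do internally. Let $V^R(D)$ be the set of outputs that are valid for some dataset at distance less than $R$ from $D$.

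**Theorem 4 (Universality).** *Suppose an $(\varepsilon,\delta)$-DP layer with $B\ge1$ bits solves $V$. Let $R\ge1$ be an integer.*

*(a) Let $Y$ be finite and $\delta>0$. Put $h_Y=\varepsilon^{-1}\ln(1+\varepsilon/(\delta|Y|))$ and $J=\lfloor h_Y/(2R)\rfloor$. If $J>\log|Y|$, then $V$ has a $(K,R)$-scoring with*
$$K\le1+\frac B{\log(J/\log|Y|)}.$$

*(b) For any $Y$ and $\delta$, if $R\le1/(32B(\varepsilon+\delta))$, then $V^R$ has a $(B,R)$-scoring.*

For example, suppose $0<\delta\le(\varepsilon/|Y|)^2$ and $\varepsilon\log|Y|$ is below a small constant. Take $R=\lfloor h_Y/(6\log|Y|)\rfloor$ in (a). By Lemma 3, the task is solved with $(O(\varepsilon\log|Y|),\delta)$-DP from a restricted domain of size $B+1$. The conversion need not be computationally efficient.

Part (a) also determines the optimal summary size, with no loss in privacy parameters. Let $V_1,V_2,\dots$ be tasks with a common finite $Y$, such as one problem with a growing number of users. Let $K_R(V_n)$ be the least $K$ for which a $(K,R)$-scoring exists, or $\infty$ if there is none. Define
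$$K^*=\sup_R\ \limsup_nK_R(V_n).$$
Let $B^*(\varepsilon,\delta)$ be the limit superior, over $n$, of the least size of an $(\varepsilon,\delta)$-DP layer solving $V_n$.

**Corollary 2.** *If $K^*<\infty$, then for $0<\delta\le(\varepsilon/|Y|)^2$,*
$$B^*(\varepsilon,\delta)=(K^*-1)\log\frac{\ln(1/\delta)}\varepsilon\pm O(1).$$
*The additive constant depends on the tasks, but not on $\varepsilon$ or $\delta$. A restricted domain of size $K^*$ attains the bound.*

*Proof.* Lemma 3 gives the upper bound. For the lower bound, the supremum defining $K^*$ is attained at some $R_0$, so $K_{R_0}(V_n)=K^*$ for infinitely many $n$. For these $n$ and large $h_Y$, Theorem 4(a) gives
$$B\ge(K^*-1)\log\frac{\lfloor h_Y/(2R_0)\rfloor}{\log|Y|}.$$
Finally, $h_Y=\Theta(\ln(1/\delta)/\varepsilon)$, and the lower bound is trivial when $h_Y$ is bounded. □

### 7.2 Proof of Theorem 4

Let $\mathcal G$ be the graph on the summary values that occur, with an edge between the summaries of any two neighbors. It has at most $2^B$ vertices, and $s$ does not increase distances. Every output in the support of $\mathcal M(c)$ is valid for all datasets with summary $c$.

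**Lemma 4.** *Let $\Psi$ be a family of 1-Lipschitz functions on $\mathcal G$. Suppose that, for every nonempty vertex set, some $\psi\in\Psi$ is nonpositive on at least a $2^{-\Lambda}$ fraction of it. Then for every integer $J\ge1$, each vertex set $A$ contains clusters such that:*

*(i) distinct clusters are at distance greater than $2R$;*

*(ii) each cluster lies in $\{\psi\le2R(J-1)\}$ for some $\psi\in\Psi$;*

*(iii) the clusters cover at least a $1-\Lambda/J$ fraction of $A$.*

*Proof.* Let $A'$ be the part of $A$ not yet deleted, and choose $\psi$ for $A'$. Put $A_j=A'\cap\{\psi\le2Rj\}$. Since $|A_J|\le2^\Lambda|A_0|$, some $j<J$ satisfies $|A_{j+1}|\le2^{\Lambda/J}|A_j|$. Make $A_j$ a cluster, delete $A_{j+1}$, and repeat.

Later clusters have $\psi>2R(j+1)$, which gives (i). Property (ii) is immediate. The covered fraction is at least $2^{-\Lambda/J}\ge1-\Lambda/J$. □

*Proof of Theorem 4.* We apply Lemma 4 in rounds to the uncovered vertices. Each cluster receives a label in $Y$, and a subset of the cluster, its *core*, becomes covered.

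For (a), use $\psi=h_Y-\ell_y$, where $\ell_y$ is the level of the output $y$. Every vertex has an output of probability at least $1/|Y|$, and hence of level at least $h_Y$. So we may take $\Lambda=\log|Y|$.

Label each cluster with its $y$, and let the core be the whole cluster. At distance less than $R$ from this core we have $\psi<2RJ\le h_Y$. There $\ell_y>0$, so $y$ is valid. After $K$ rounds, at most $2^B(\Lambda/J)^K$ vertices remain. This is less than one for $K=1+\lfloor B/\log(J/\Lambda)\rfloor$.

For (b), let $\Psi$ consist of the distances to single vertices, and take $\Lambda=B$ and $J=4B$. Adjacent vertices have output distributions within total variation distance $\varepsilon+\delta$. Thus the distribution at each vertex of a cluster is within $8RB(\varepsilon+\delta)\le1/4$ of that at its center.

By averaging over an output drawn at the center, some $y$ is in the support at no fewer than $3/4$ of the cluster's vertices. Make these vertices the core, with label $y$. Each round covers at least $9/16$ of the remaining vertices, so $K=B$ rounds suffice.

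In both cases, let $\mathcal D_y$ be the set of datasets whose summary lies in a core labeled $y$. Define
$$g(y,D)=\max\{0,\ R-\operatorname{dist}(D,\mathcal D_y)\}.$$
This function changes by at most 1 between neighbors. Every dataset has an output of score $R$, because the cores cover $\mathcal G$. By (i), at most one core from each round is within distance $R$ of $s(D)$. So at most $K$ scores are positive. The corresponding outputs lie in $V(D)$ in case (a), and in $V^R(D)$ in case (b). □

## 8 APPLICATIONS AND LIMITS

### 8.1 Applications

In the first two applications, layers are score-based, $\beta=0.1$, and $d$ is large.

**Mechanisms that always answer:** Suppose a layer selects an $\alpha$-accurate top-1 element with probability $0.9$ on every dataset, and $\delta\le\min\{\varepsilon,0.05\}$. Theorem 1 with $\bar k=\lfloor d/2^{19}\rfloor$ gives
$$B=\Omega(d\log(2/\varepsilon))$$
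for every $\alpha$. Without privacy, $\lceil\log d\rceil$ bits give the exact answer. Thus refusing to answer on some datasets, as in [6, 12], cannot be avoided by any short summary of the scores.

**Releasing all counts:** For datasets of at most $n$ users, $2d$ bits determine all scores within $n/7$. Such estimates also give a top-$k$ set with $\alpha=\lceil2n/7\rceil$. For large $n$ and $\delta\le\varepsilon/\sqrt d$, Theorem 1 with $k=\lfloor d/2\rfloor$ and $\bar k=d$ shows that a private release needs $\Omega(d\log(d/\varepsilon))$ bits. Adding users does not remove this overhead.

**Interactive layers:** Suppose a layer makes random, adaptive queries to a deterministic index or materialized view. The stored object is itself a summary, so our bounds apply to its size.

### 8.2 Limits of the Lower Bounds

Theorem 1 concerns score-based summaries and users with many elements. Theorem 3 covers all summaries, but only for bounded error. Some such conditions are necessary.

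**Theorem 5.** *Let $d=q^3$ for an odd prime $q$, let $\delta>0$, and put $R=\lceil(2/\varepsilon)\ln(4d/\delta)\rceil$. Suppose records come from a family $\mathcal X$ of subsets of $[d]$. There is an $(\varepsilon,\delta)$-DP layer with $O(d^{2/3}R\log(dR))$ bits that always returns an $\alpha$-accurate top-1 element, where $\alpha=8|\mathcal X|d^4+4dR$.*

When users hold single elements, this layer is score-based and its error is polynomial in $d$ and $R$.

*Proof.* Identify the elements with polynomials of degree at most 2 over $\mathbb F_q$, as in the designs of [21]. Let $N$ be the $d\times q^2$ incidence matrix between these polynomials and the points of their graphs. The matrix $A=NN^\top-q\,\mathrm{Id}$ has entries in $\{0,1,2\}$.

Let $E$ be the $q\times q$ all-ones matrix. Then $N^\top N=q^2\,\mathrm{Id}+q(E-\mathrm{Id})\otimes E$, which has eigenvalues $q^3$, $q^2$ and $0$. So the symmetric matrix $A$ has eigenvalues $q^3-q$, $q^2-q$ and $-q$. Its minimal polynomial shows that $cA^{-1}$ is an integer matrix, where $c=q(q^2-q)(q^3-q)\le d^2$.

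For each record $u$, we have $\|cA^{-1}\mathbf1_u\|_1\le cd$. Hence there is a path $P_u(0),\dots,P_u(cd)$ from 0 to $c\mathbf1_u$ whose steps are zero or signed columns of $A$. Extend it by $P_u(j+cd)=P_u(j)+c\mathbf1_u$. Then $\|P_u(j)-j\mathbf1_u/d\|_\infty\le3d^3$ for all $j\ge0$.

Let $n_u$ be the number of copies of $u$ in $D$. For a fixed $\gamma\in\{0,\dots,q-1\}^d$, define
$$z(D)=\gamma+\sum_{u\in\mathcal X}P_u(n_u).$$
Each coordinate changes by at most 2 between neighbors, and $\|z(D)-f(\cdot,D)/d\|_\infty\le4|\mathcal X|d^3$.

Modulo $q$, the vector $z(D)-\gamma$ lies in the column space of $N$, which has at most $q^{q^2}$ members. Fix one member and an interval of $4R$ integers. For uniform $\gamma$, the number of coordinates congruent to a member of the interval is binomial, with mean at most $4Rq^2$. By a Chernoff bound, it reaches $24Rq^2$ with probability at most $2^{-24Rq^2}<q^{-q^2-1}$.

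There are only $q$ such intervals modulo $q$. So for some $\gamma$, on every dataset, every interval of $4R$ integers contains at most $K=\min\{d,24Rq^2\}$ coordinates of $z(D)$. It follows that
$$g(i,D)=\max\Big\{0,\ R-\Big\lceil\tfrac14\big(\max_jz_j(D)-z_i(D)\big)\Big\rceil\Big\}$$
is a $(K,R)$-scoring for $\alpha$-accurate selection. Lemma 3 completes the proof. □

## 9 CONCLUSION

We determined how much a deterministic database must reveal about its scores for a separate layer to perform private top-$k$ selection. It must reveal essentially a top-$\bar k$ list, whatever error is tolerated. For general tasks with always-valid answers, the optimal summary is again a restricted domain, up to a task-dependent additive constant, though it may use a different score function.

The optimal size remains undetermined here for users with few elements, and for summaries of raw records when the error lies between the ranges of Theorems 3 and 5.
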